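# Caching with Dual Costs: A Sharper Composition and Tight Competitive Ratios

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In read-write caching, an algorithm with a cache of size $k$ pays when an uncached item is read and when a cached item is written. Dasgupta, Kumar, and Sarlós combined an $\alpha$-competitive caching algorithm with a $\beta$-competitive single-item algorithm and bounded the competitive ratio by $\alpha+\beta$. We give a randomized composition with ratio $\alpha+\beta-1$, where $\beta$ is the ratio of a ski-rental rule for a single item. It allows arbitrary costs and sizes, and the saving of 1 cannot be increased in general.

We then drop the black boxes and obtain exact ratios. Suppose each item's write cost is at most $\rho$ times its read cost. For every $k\ge2$ and $\rho>0$ we determine the optimal deterministic ratio, in the worst case over such costs. For $\rho\le1$ it is the larger root of $(R-k)(R-\rho)=\rho$, which lies in $(k,\,k+\frac1{k-1}]$. For unit sizes, unit read costs, and write costs in $[1,\rho]$, we also determine the optimal randomized ratio. With unit costs and $k\ge 2$ it is exactly $H_k+\frac12$, where the sum bound gives $H_k+2$.

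## 1. INTRODUCTION

A cached copy of a changing item saves work on every read and creates work on every update. Replicated databases, social feeds, and shared documents all face this tension. Dasgupta, Kumar, and Sarlós [4] modeled it as the *read-write caching* (rw-caching) problem, in which both read misses and write hits are charged.

Their main theorem is a composition. One algorithm manages the capacity, a second decides whether each item is worth its updates, and an item is kept only when both agree. The two competitive ratios add. With the components cited in [4], the stated bounds are $k+3$ for deterministic algorithms and $H_k+2$ for randomized algorithms with unit read costs, where $H_k=\sum_{j\le k}1/j$. This leaves open how much the writes really cost an online algorithm.

**Our contributions.** Let $\rho$ be an upper bound on the ratio of an item's write cost to its read cost.

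First, we improve the composition to $\alpha+\beta-1$ (Theorem 3). The sum bound counts some reloads twice. We avoid this by sometimes presenting a reloaded item to the caching algorithm under a new name. For $\rho\le1$ the result is $(\alpha+1)$-competitive.

Second, we determine the optimal deterministic ratio for all $k\ge2$ and $\rho>0$, in the worst case over costs (Theorems 5 and 6). The algorithm handles arbitrary sizes and keeps state only for cached items. It is primal-dual, with two unusual features: the last items to survive a conflict are charged faster, and a write can cancel dual variables raised earlier.

Third, we determine the optimal randomized ratio for unit sizes, unit read costs, and write costs in $[1,\rho]$ (Theorems 8 and 9).

| Setting ($k\ge 2$) | Bound stated in [4] | This paper |
|---|---|---|
| Black-box composition | $\alpha+\beta$ | $\alpha+\beta-1$ (randomized) |
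| Deterministic, any costs with $\rho\le 1$ | $k+3$ | $\frac12\big(k+\rho+\sqrt{(k-\rho)^2+4\rho}\,\big)$, optimal |
| Randomized, unit costs and sizes | $H_k+2$ | $H_k+\frac12$, optimal |

The dependence on $\rho$ is unavoidable, since no algorithm beats $1+\rho$. The theorem of [4] therefore needs a qualification, which we give in Section 3.2.

## 2. RELATED WORK

For read-only caching with unit costs, the optimal ratio is $k$ for deterministic algorithms [14] and $H_k$ for randomized ones [1, 5, 13]. The deterministic ratio remains $k$ with arbitrary costs and sizes [15]. Randomized weighted caching admits ratio $O(\log k)$ [2].

Charges for updating cached copies go back to the snoopy caching work of Karlin, Manasse, Rudolph, and Sleator [9], which also treats finite caches. Randomized ski-rental rules are due to Karlin, Manasse, McGeoch, and Owicki [8].

Besides [4], the closest work is that of Khare and Young [10] on caching with a rent per time step. They intersect a caching algorithm with a ski-rental algorithm to get the sum of the two ratios, and they give a $k$-competitive deterministic algorithm. Kumar, Lipcon, Purohit, and Sarlós [12] also combine caching with ski rental, and Gupta et al. [7] study more general charges for cache contents. Rent can be foreseen and avoided, whereas a write is revealed only when it is charged. Theorem 6 shows that ratio $k$ is not attainable here for general costs. In caching with expiration times [6], items go stale, but there is no charge for a write hit.

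We use several ideas from this literature. Section 4 keeps the intersection of two caches from [4, 10] and adds renaming. Section 5 builds on the credit and covering methods of [10, 15]. On read-only inputs, the algorithm of Section 6 is a version of McGeoch and Sleator's Partition [13], and its bound on the optimum follows the layered description of the work function in [1, 11]. What we add there is the treatment of writes and the corresponding potential. The randomized lower bound extends the phases of [5].

## 3. PRELIMINARIES

Each item $i$ of a finite universe has a read cost $r_i>0$ and a write cost $w_i$ with $0<w_i\le\rho r_i$. Items have size 1 unless we say otherwise; *arbitrary sizes* means sizes in $\{1,\dots,k\}$. The cache $C$ starts empty and holds total size at most $k$.

A read of $i\notin C$ costs $r_i$ and places $i$ in the cache. A write to $i\in C$ costs $w_i$. Other requests are free. Items may be evicted for free to make room, or after any request is served. This is the model of the offline algorithm in [4, Section 5].

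Allowing loads at other times, at price $r_i$, gives no advantage. One can postpone each such load to the next read of the item, if the item has not been evicted by then. The resulting cache is a subset of the original one, and each miss is matched to a distinct original load.

**Definition 1.** An online algorithm is *$(c,b)$-competitive* if its expected cost on every fixed sequence $\sigma$ is at most $c\cdot\mathrm{OPT}(\sigma)+b$. It is *$c$-competitive* if this holds for some $b$ independent of $\sigma$.

Each read of $i$ opens an *interval* $I$, which lasts until the next read of $i$ or the end of the sequence. We put $r_I=r_i$. The interval is *closed* if there is a next read. A schedule *drops* $I$ if it evicts $i$ during $I$.

The *eviction cost* of a schedule is its write-hit cost plus $r_I$ for each dropped interval. The true cost equals the eviction cost plus the read costs of the items in the final cache.

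### 3.1 Caching algorithms

Our first black box is a read-only caching algorithm $\mathcal A$, which we may assume loads items only on demand. We run it on a universe with infinitely many *copies* of each item, each with the read cost and size of the original. Its guarantee must hold on this universe, as the guarantees in [1, 2, 13, 14, 15] do.

### 3.2 Eviction rules

Our second black box is an *eviction rule* $\mathcal B$. For each interval of item $i$ it independently draws a positive integer $N$, and it *fires* after the $N$th write to $i$ in that interval. The rule is *$\beta$-competitive* if, for every $i$ and every $\ell\ge0$,

$$w_i\,\mathbf E[\min(N,\ell)]+r_i\Pr[N\le\ell]\ \le\ \beta\min(\ell w_i,\,r_i).\tag{1}$$

This is the ski-rental condition. Letting $\ell\to\infty$ gives

$$w_i\,\mathbf E[N]\le(\beta-1)r_i.\tag{2}$$

Two standard rules will be useful.

- The *coin rule* fires at each write with probability $\min(1,w_i/r_i)$. The left side of (1) is then $(r_i+\max(r_i,w_i))\Pr[N\le \ell]$, and $r_i\Pr[N\le\ell]\le\min(\ell w_i,r_i)$. Hence $\beta=1+\max(1,\rho)$ suffices.
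- The *break-even rule* takes $N=\lceil r_i/w_i\rceil$. Its ratio on item $i$ is $1+Nw_i/r_i\le1+\max(2,\rho)$.

**Lemma 2.** *For any $k\ge 1$ and $\rho>0$, no randomized algorithm has ratio below $1+\rho$, even on one item with $r=1$ and $w=\rho$.*

*Proof.* Issue $n$ blocks and a final read. Each block is a read, followed with probability $1/(1+\rho)$ by $1+\lceil1/\rho\rceil$ writes. Charge to a block its write hits and any miss on the next read.

A deterministic algorithm that evicts right after the read pays 1. One that keeps the item pays at least $1+\rho$ if the writes come. So its expected cost is at least $n$. The expected optimum is at most $1+n/(1+\rho)$. Yao's principle completes the proof. □

In [4, Theorem 2], $\beta$ is the ratio of a two-state metrical task system algorithm, which can be 2 or 3 regardless of the costs. By Lemma 2, that statement cannot hold in this model once $\rho>\alpha+\beta-1$. The proof there bounds the task system's optimum by the rw-caching optimum. However, the task system pays $w_i$ to leave its cached state, while the offline cache can evict for free after a read. The sum bound is valid when $\beta$ is measured against the single-item rw-caching optimum, as in (1). This is the form that we improve.

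## 4. AN ONLINE ALGORITHM

Suppose an interval contains writes of total cost at least $r_i$. Then the optimum pays $r_i$ for it whatever it does. We can therefore tell $\mathcal A$ that the next read is for a new item, without pushing the read-only optimum above the true one. The reload becomes part of $\mathcal A$'s cost and needs no separate charge. If the writes cost less than $r_i$, we rename with a proportionally smaller probability.

For an interval $I$ of item $i$ with $\ell$ writes, define

$$m_I=\min(\ell w_i,r_i),\qquad e_I=\Pr[N\le\ell],\qquad q_I=\min(e_I,\,m_I/r_i).$$

**Algorithm 1** (composition with renaming). Each item has a *current copy*.

1. On a read of $i$ that closes an interval $I$ in which $\mathcal B$ fired, replace the current copy of $i$ by an unused copy with probability $q_I/e_I$.
2. On every read of $i$, pass the current copy to $\mathcal A$ and draw a new $N$.
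3. Keep in $C$ exactly those items whose current copy is in $\mathcal A$'s cache and for which $\mathcal B$ has not fired in the current interval.

Writes are counted whether or not the item is cached. The sequence given to $\mathcal A$ is thus independent of $\mathcal A$'s random choices. The cache $C$ is feasible because its items have distinct copies in $\mathcal A$'s cache.

**Theorem 3.** *If $\mathcal A$ is $(\alpha,b)$-competitive with $\alpha\ge1$, and $\mathcal B$ is a $\beta$-competitive eviction rule, then Algorithm 1 is $(\alpha+\beta-1,\,b)$-competitive for rw-caching with arbitrary costs and sizes.*

*Proof.* Let $\sigma'$ be the sequence given to $\mathcal A$. A closed interval $I$ ends in a renaming with probability $q_I$.

A miss of Algorithm 1 is also a miss of $\mathcal A$, unless the rule fired and the item was not renamed. So the expected cost in a closed interval, beyond what $\mathcal A$ pays, is at most

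$$x_I=w_i\,\mathbf E[\min(N,\ell)]+r_i(e_I-q_I).$$

We claim that

$$x_I\le\beta m_I-r_Iq_I\qquad\text{and}\qquad x_I\le(\beta-1)r_I.\tag{3}$$

The first inequality is (1). If $q_I=e_I$, the second follows from (2). Otherwise $r_Iq_I=m_I\le r_I$, and it follows from the first. By (2), the last interval of each item has expected write cost at most $(\beta-1)r_i$.

Fix an optimal schedule for $\sigma$. Let $\mathcal D$ be the closed intervals it drops and $\mathcal K$ those it keeps. Let $P$ be the sum of $r_i$ over all items that are read. Then

$$\mathrm{OPT}(\sigma)\ge P+\sum_{I\in\mathcal D}r_I+\sum_{I\in\mathcal K}m_I.$$

The same schedule serves $\sigma'$ if it exchanges the old copy for the new one whenever a kept interval ends in a renaming. Hence the expected read-only optimum of $\sigma'$ is at most $P+\sum_{\mathcal D}r_I+\sum_{\mathcal K}r_Iq_I$. The expected cost of Algorithm 1 is therefore at most

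$$b+(\alpha+\beta-1)P+\sum_{I\in\mathcal D}(\alpha r_I+x_I)+\sum_{I\in\mathcal K}(\alpha r_Iq_I+x_I).$$

By (3), each term of the first sum is at most $(\alpha+\beta-1)r_I$. Each term of the second is at most $(\alpha-1)r_Iq_I+\beta m_I\le(\alpha+\beta-1)m_I$. □

With the break-even rule, $q_I=1$ whenever the rule fires, so renaming needs no randomness. The two rules of Section 3.2 give the following.

**Corollary 4.** *An $\alpha$-competitive caching algorithm yields a randomized rw-caching algorithm with ratio $\alpha+\max(1,\rho)$. A deterministic one yields a deterministic algorithm with ratio $\alpha+\max(2,\rho)$, or $\alpha+\rho$ if $w_i\ge r_i$ for all $i$.*

For $k=1$ and $\rho\ge1$ we can take $\alpha=1$ and $\beta=1+\rho$. Lemma 2 then shows that no larger constant can be subtracted in Theorem 3.

## 5. AN OPTIMAL DETERMINISTIC ALGORITHM

Fix $k\ge2$ and $\rho>0$. For $D>0$ define

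$$S_0=0,\qquad S_{j+1}=S_j+\max\{1,\,S_j/D\}.$$

The value $S_k$ is continuous and nonincreasing in $D$, and tends to infinity as $D\to0$. So there is a unique $D>0$ with $S_k=D+1+\rho$. We fix this $D$ and put

$$R=S_k=D+1+\rho.$$

If $D\ge k-1$, then $S_k=k<D+1+\rho$. Hence $D<k-1$, which gives

$$\max(k,\,1+\rho)<R<k+\rho.$$

For $\rho\le1$ we also have $D>k-2$. Then $S_{k-1}=k-1$ and $R=(k-1)(1+1/D)$, which rearranges to $(R-k)(R-\rho)=\rho$. In particular, $R\le k+1/(k-1)$ in this range.

### 5.1 The algorithm

For $1\le m\le k$, let

$$a_m=\max\{1,\,S_{k-m}/D\},\qquad B_m=a_1+\dots+a_m=R-S_{k-m}.$$

We will use the inequalities

$$a_m\ge1,\qquad B_m\le R,\qquad B_1\le R-1,\qquad R-B_m\le Da_m.\tag{4}$$

The algorithm maintains *tickets* $(\delta,Q)$, each with a mass $\delta$ and a nonempty set $Q\subseteq C$ of *holders*. A ticket is *shared* if $|Q|\ge2$. Intuitively, a ticket records that the optimum must pay $\delta$ on account of one of its original holders. For $i\in C$, define

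$$L(i)=\sum_{(\delta,Q):\,i\in Q}\delta,\qquad h(i)=\sum_{(\delta,Q):\,i\in Q}\delta\,a_{|Q|}.$$

Note that $L(i)\le h(i)$.

To *release* $i$ is to remove it from all holder sets and discard tickets left without holders. To *settle* is to repeatedly release and evict an item with $h(i)\ge r_i$ until there is none.

**Algorithm 2.**

1. *Read of $i\in C$.* Release $i$, keep it cached, and settle.
2. *Read of $i\notin C$.* While $i$ does not fit, issue the ticket $(\delta,C)$ with $\delta=\min_{j\in C}(r_j-h(j))/a_{|C|}$, and settle. Then load $i$.
3. *Write to $i\in C$ with $L(i)+w_i<r_i$.* Issue $(w_i,\{i\})$ and settle.
4. *Write to $i\in C$ with $L(i)+w_i\ge r_i$.* Let $y=\min(w_i,r_i)$ and $o=L(i)+y-r_i$. Cancel total mass $o$ from the tickets that $i$ holds, taking shared tickets first. Issue $(y,\{i\})$, release and evict $i$, and settle.

In step 4 we have $0\le o\le L(i)$, and cancelled mass disappears for all holders. Each iteration of step 2 evicts an item. Between requests, $h(i)<r_i$ for every cached item.

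Every holder set is a singleton or a prefix of $C$ ordered by time of last read. After merging tickets with equal holder sets, at most $2k$ remain.

**Theorem 5.** *For $k\ge2$, arbitrary sizes, and arbitrary costs with $w_i\le\rho r_i$, Algorithm 2 is $(R,\,k\max_i r_i)$-competitive.*

*Proof.* Let $V$ be the total mass issued minus the total mass cancelled. Discarding a ticket does not change $V$. We show that $V\le\mathrm{OPT}$ and that the algorithm's eviction cost is at most $RV$.

*The bound on $V$.* Associate each ticket with the current intervals of its holders at the time of issue. Give it its final mass, that is, its mass net of cancellations.

The tickets associated with an interval $I$ of item $i$ have total mass at most $r_I$. Indeed, until $i$ is released this total is $L(i)$, and each step keeps $L(i)\le r_i$. After the release, the total cannot increase.

Now consider an optimal schedule. When a ticket is issued in step 2, its holders do not fit together with the requested item. So the schedule drops one of the associated intervals. When a ticket is issued in step 3 or 4, its mass is at most $w_i$, and the schedule either drops the associated interval or pays for that write.

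Charge each ticket to such an interval or write. The total charge is at most the eviction cost of the schedule, so $V\le\mathrm{OPT}$.

*The algorithm's cost.* Let $\Phi=\sum_{(\delta,Q)}\delta B_{|Q|}\ge0$, summed over current tickets. We check that every operation satisfies

$$\text{eviction cost}+\Delta\Phi\le R\,\Delta V.\tag{5}$$

Releasing $i$ lowers $\Phi$ by exactly $h(i)$. This covers step 1 and every eviction made while settling. The ticket in step 2 raises $\Phi$ by at most $R\delta$. In step 3, the left side of (5) is $w_i(1+B_1)\le Rw_i$.

It remains to check step 4, up to its final settling. Write $r,w,L,h$ for the values of item $i$ before the step. The cost is $w+r$, and $\Delta V=y-o=r-L$. The new ticket is discarded at once and does not affect $\Phi$. In an old ticket of $i$ with $m$ holders, a cancelled unit of mass lowers $\Phi$ by $B_m$, and an uncancelled unit lowers it by $a_m$. There are two cases.

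Suppose first that no mass in $i$'s shared tickets survives the cancellation. Since $a_1=B_1$, inequality (4) gives

$$-\Delta\Phi=\sum_{(\delta,Q):\,i\in Q}\delta B_{|Q|}\ge RL-Dh\ge RL-Dr.$$

The left side of (5) is then at most $(\rho+1+D)r-RL=R(r-L)$.

Otherwise, only shared mass was cancelled, and $o<L$. The latter implies $y=w$, so $w=r-L+o$. Since $B_m\ge2$ for $m\ge2$, we get $-\Delta\Phi\ge2o+(L-o)$. The left side of (5) is at most

$$w+r-L-o=2(r-L)\le R(r-L).$$

Summing (5) bounds the eviction cost by $RV$. The final cache adds at most $k\max_ir_i$. □

### 5.2 A matching lower bound

**Theorem 6.** *For $k\ge2$, $\rho>0$, and $c<R$, there are $k+1$ unit-size items with $w_i=\rho r_i$ on which no deterministic algorithm is $c$-competitive.*

The items will have widely separated costs. While the algorithm holds the most expensive item, the adversary plays recursively on the others. If the algorithm holds it too long, the adversary writes to it.

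Call an interval *written* if it contains a write. Let $W(\sigma)$ be the sum of $r_I$ over written intervals. In the offline schedules below, a dropped item is evicted right after the read that opens the interval. Let $X_j(\sigma)$ be the least total read cost of unwritten intervals that must be dropped, in addition to all written ones, to serve $\sigma$ with $j$ slots. Then

$$\mathrm{OPT}(\sigma)\le W(\sigma)+X_k(\sigma)+\sum_ir_i.\tag{6}$$

**Lemma 7.** *For $1\le j\le k$ and $0<\lambda<1$, there are items $0,\dots,j$ with $w_i=\rho r_i$, a constant $K\ge0$, and an adversary with the following properties. From any initial cache, the adversary keeps issuing requests as long as the algorithm holds at most $j$ of these items. It reads each item before writing to it. If play continues forever, the algorithm's cost is unbounded. Every prefix $\sigma$ of the play satisfies*

$$\mathrm{cost}(\sigma)\ge\lambda\big(RW(\sigma)+S_jX_j(\sigma)\big)-K.\tag{7}$$

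*Proof.* For $j=1$, take $r_0=r_1=1$ and always read an absent item. Then $W=0$, and the cost is the number of requests, which is at least $X_1$.

For $j\ge2$, fix $\mu\in(\lambda,1)$. Take the items, adversary, and constant $K'$ given by induction for $j-1$ and $\mu$. Put

$$\Sigma=\sum_{i<j}r_i,\quad G=(1+\rho)\Sigma,\quad K''=K'+\frac{K'+G}{D},\quad r=r_j=\frac{K''+R\Sigma}{1-\lambda/\mu}.$$

The adversary repeats the following *round*.

1. Read $j$.
2. Run a fresh copy of the adversary for $j-1$, producing a sequence $\tau$. Stop as soon as $j$ is absent from the cache or $u:=\mathrm{cost}(\tau)-\mu RW(\tau)$ reaches $Dr$.
3. If $j$ is still cached, write to it until it is evicted.

While $j$ is cached, the algorithm holds at most $j-1$ of the other items, so step 2 is legitimate. The read that starts each later round is a miss, and we count it with the preceding round. Infinite play has unbounded cost: there are infinitely many rounds, or step 2 runs forever, or step 3 does.

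One request raises $u$ by at most $G$. Together with the induction hypothesis, this gives

$$\mu S_{j-1}X_{j-1}(\tau)-K'\ \le\ u\ \le\ Dr+G.\tag{8}$$

We bound $X_j$ round by round. Drop all written intervals. Drop the last interval of each item $i<j$ in the round, at cost at most $\Sigma$. Then either drop the interval of $j$, so that all other items fit, or keep it and pay $X_{j-1}(\tau)$. We now compare the two sides of (7) on each round except the last.

*A round that writes to $j$* contributes $W(\tau)+r$ to $W$ and at most $\Sigma$ to $X_j$. Its cost is at least

$$\mu RW(\tau)+(D+\rho+1)r\ \ge\ \lambda\big(R(W(\tau)+r)+S_j\Sigma\big),$$

because $(1-\lambda)r\ge\Sigma$ and $S_j\le R$.

*Any other round* contributes $W(\tau)$ to $W$ and at most $x+\Sigma$ to $X_j$, where $x=\min(r,X_{j-1}(\tau))$. Its cost is $\mu RW(\tau)+u+r$. By (8),

$$u\ge\mu S_{j-1}x-K',\qquad r\ge\mu x\max\{1,\,S_{j-1}/D\}-(K'+G)/D.$$

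Adding these gives $u+r\ge\mu S_jx-K''$. We also have $u+r\ge r-K''$. Averaging the two bounds with weights $\lambda/\mu$ and $1-\lambda/\mu$ yields

$$u+r\ge\lambda S_jx+R\Sigma\ge\lambda S_j(x+\Sigma),$$

as required.

Finally, in the last round, which may be unfinished, drop the interval of $j$. This round costs at least $\mu RW(\tau)-K'$ and contributes at most $\lambda RW(\tau)+R(r+\Sigma)$ to the right side of (7). So $K=K'+R(r+\Sigma)$ suffices. □

*Proof of Theorem 6.* Apply Lemma 7 with $j=k$ and $\lambda R>c$. Play never stops, so the cost is unbounded. By (6), (7), and $S_k=R$, the cost is at least $\lambda R\cdot\mathrm{OPT}$ minus a constant. □

Unequal read costs matter here. With unit sizes, $r_i=1$, and $1\le w_i\le\rho$, the optimal deterministic ratio is $\max(k,1+\rho)<R$. The lower bound follows from [14] and Lemma 2.

For the upper bound, evict on every write hit, and flush the cache on a miss when it is full, in the spirit of [9]. A flush has eviction cost $k$, and the optimum drops one of the $k$ intervals involved. A write hit has eviction cost at most $1+\rho$, and the optimum has eviction cost at least 1 in that interval. All these intervals are distinct, which proves the bound.

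## 6. AN OPTIMAL RANDOMIZED ALGORITHM

In this section all items have unit size and $r_i=1$. Let $q=\lfloor\rho\rfloor+2$ and

$$R^*=\begin{cases}1+\rho,&k\le1+\rho,\\[2pt] 1+H_k-H_q+(1+\rho)(1-1/q),&k>1+\rho.\end{cases}$$

For $\rho=1$ and $k\ge2$, this equals $H_k+\frac12$. Define

$$\psi(m)=\max_{1\le j\le m}\big\{(1+\rho)(1-1/j)+H_m-H_j\big\}.$$

Then $\psi(1)=0$, and for $m\ge2$,

$$\psi(m)\ge\psi(m-1)+1/m,\qquad\psi(m)\ge(1+\rho)(1-1/m).\tag{9}$$

The expression in braces changes by $(\rho+2-j)/(j(j-1))$ from $j-1$ to $j$. So it is maximized at $j=\min(m,q)$. Also, $1+(1+\rho)(1-1/k)\le1+\rho$ exactly when $k\le1+\rho$. It follows that

$$R^*=\max\{1+\rho,\ 1+\psi(k)\}.$$

### 6.1 The algorithm

The algorithm keeps a list $\omega$ of distinct items and *markers*, initially empty. The *height* $m(t)$ of a marker $t$ is the number of items to its left minus the number of markers to its left.

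A *placement* assigns to each marker a distinct item to its left. The unassigned items form a virtual cache $C'$, whose size $E$ is the number of items minus the number of markers. The virtual cache sometimes loads an item on a write. The real cache postpones these loads as in Section 3, so it costs no more.

**Algorithm 3.**

1. *Read of $i\in\omega$.* Move $i$ to the right end. If $i$ was assigned, its marker picks a uniformly random item to its left that is not assigned to an earlier marker. If this displaces a later marker, that marker picks in the same way, and so on.
2. *Read of $i\notin\omega$.* If $E=k$, append a marker and assign it a uniformly random item of $C'$. In either case, append $i$.
3. *Write to $i\in\omega$ with no marker to its right.* Delete $i$.
4. *Any other write to $i\in\omega$.* Let $t$ be the first marker to the right of $i$, and let $j$ be its item. Exchange the roles of $i$ and $j$ in the placement. Delete $i$ and $t$.

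After each request, if some marker has height 1, delete the prefix ending at the last such marker. This prefix has equally many items and markers, so all its items are assigned within it. Deleting it changes neither $C'$ nor the other heights.

Step 1 lowers by one the height of each marker that $i$ passes. Step 2 creates markers of height $k$. Steps 3 and 4 leave the remaining heights unchanged. Thus, between requests, $E\le k$ and all heights lie in $[2,k]$. The list depends only on the requests; only the placement is random.

**Theorem 8.** *For unit sizes, $r_i=1$, and $1\le w_i\le\rho$, Algorithm 3 is $(R^*,0)$-competitive.*

*Proof.* We show that the placement is uniform, then bound the algorithm's cost, and finally bound the optimum.

*The placement is uniform.* Scan the markers from left to right. Each marker $t$ has exactly $m(t)$ items available, whatever the earlier choices. So a placement is uniform exactly when each successive choice is uniform. Steps 2 and 3 and prefix deletion clearly preserve this property.

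For step 1, scan the old and new placements together, starting at the old position of $i$. At each marker, the new available set is the old one minus a single item $z$, and initially $z=i$. If the old choice is not $z$, it is retained. Otherwise the marker picks uniformly from the new available set, and this pick becomes $z$. So each new choice is uniform given the past. At the end, either $i$ was unassigned and $C'$ is unchanged, or $i$ enters $C'$ and only the final $z$ leaves.

In step 4, both $i$ and $j$ are available to $t$ and lie to the left of all later markers. The exchange is therefore an $m(t)$-to-one map onto the placements that assign $i$ to $t$. These correspond to the placements of the new list, so uniformity is preserved. If $i$ was assigned, $C'$ is unchanged. Otherwise $i$ leaves and $j$ enters.

*The algorithm's cost.* We count evictions and write hits of $C'$, using the potential $\Psi=\sum_t\psi(m(t))\ge0$.

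- In step 1, an eviction occurs with probability at most $\sum_t1/m(t)$, summed over the markers to the right of $i$. By (9), $\Psi$ falls by at least this much.
- In step 2, creating a marker has amortized cost $1+\psi(k)\le R^*$. Without a new marker, the cost is zero.
- Step 3 costs at most $1+\rho\le R^*$.
- In step 4, $i\in C'$ with probability at most $1-1/m(t)$, and then the cost is at most $1+\rho$. By (9), deleting $t$ pays for this.

Prefix deletion does not increase $\Psi$.

Let $n_1$ be the number of markers created, $n_2$ the number of executions of step 3, and $Y$ the number of executions of step 2. The size $E$ increases only in step 2 when no marker is created, and decreases only in step 3. Hence $Y=n_1+n_2+E$ at the end. The number of loads equals the number of evictions plus $E$. So the expected cost is at most

$$R^*(n_1+n_2)+E\le R^*Y.$$

*The optimum is at least $Y$.* Since $w_i\ge1$, some optimal schedule has no write hits: evicting at the start of an interval with a write hit saves at least 1 and adds at most one miss. Let $O$ be the cache of such a schedule. We maintain a set $F\subseteq O$ of items of $\omega$ such that

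(a) at most $m(t)-1$ items of $F$ lie to the left of each marker $t$, and

(b) the schedule's number of misses so far is at least $Y+|O\setminus F|$.

When the schedule evicts an item, we remove it from $F$. When it loads an item, both sides of (b) increase by one. On a write to $i$ we have $i\notin O$, so steps 3 and 4 preserve both conditions. By (a), a deleted prefix contains no item of $F$.

Now consider a read of $i$, after the schedule has made sure that $i\in O$. If $i\in F$, moving it lowers both sides of (a) by one at each marker it passes. Otherwise, add $i$ to $F$ at its new position, which lowers $|O\setminus F|$ by one. This unit is spent in one of two ways.

- In step 2, it pays for the increase of $Y$. A new marker satisfies (a) because $|O\setminus\{i\}|\le k-1$.
- In step 1, heights fall by at most one. If (a) fails, remove the leftmost item of $F$. Every violated marker had height at least 2 and was tight, so it has this item on its left. Thus (a) is restored.

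Condition (b) gives $\mathrm{OPT}\ge Y$. □

### 6.2 A matching lower bound

**Theorem 9.** *For every $k\ge1$ and $\rho>0$, no randomized algorithm has ratio below $R^*$ on $k+1$ unit-size items with $r_i=1$ and $w_i=\rho$.*

*Proof.* For $k\le1+\rho$, use Lemma 2. Otherwise $k\ge q$, and we apply Yao's principle to a sequence of random phases. A phase starts with a distinguished item $z$, chosen arbitrarily in the first phase. The other $k$ items are its *candidates*.

1. Read all $k+1$ items, with $z$ last.
2. For $m=k,k-1,\dots,q+1$, choose one of the $m$ candidates uniformly, read it, and remove it from the candidates. Then read all noncandidates.
3. Choose one of the $q$ remaining candidates uniformly and call it $p$. Write to $p$, then read all other items. The next phase has $z=p$.

An offline schedule starts each phase after the first without $z$. It evicts $p$ when $z$ is read, and pays 1 for the phase.

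A deterministic online algorithm always lacks some item, so step 1 costs it at least 1. In each iteration of step 2, it either lacks a noncandidate and misses, or lacks a candidate and misses with probability at least $1/m$.

Suppose that before step 3 it lacks $a$ candidates and $b$ noncandidates, so $a+b\ge1$. Its expected cost in that step is at least

$$\rho\Big(1-\frac aq\Big)+a\Big(1-\frac1q\Big)+b\ =\ \rho+a\Big(1-\frac{1+\rho}{q}\Big)+b\ \ge\ (1+\rho)\Big(1-\frac1q\Big).$$

The inequality holds because the coefficient of $a$ lies in $[0,1]$. The expected cost per phase is thus at least $1+H_k-H_q+(1+\rho)(1-1/q)=R^*$. □

## 7. CONCLUSIONS

Renaming reloaded items improves the composition bound for rw-caching from $\alpha+\beta$ to $\alpha+\beta-1$. Direct algorithms give the exact deterministic ratio for general costs and $k\ge2$. They also give the exact randomized ratio for unit sizes and unit read costs when a write costs at least as much as a read. With unit costs and $k\ge2$, writes add nothing to the deterministic ratio of caching and exactly $\frac12$ to the randomized ratio.

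Two randomized cases remain open. For unit read costs, write cost $\rho<1$, and $k\ge2$, Theorem 9 and Corollary 4 place the optimal ratio between $H_k+\rho/2$ and $H_k+1$. For general read costs with $\rho\le1$, Corollary 4 places it within an additive 1 of the optimal ratio for weighted caching. We have not determined the exact value in either case.
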